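\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\oo}{\operatorname{o}}
\newcommand{\OO}{\operatorname{O}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hA}{\widehat{A}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
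\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
 {\bfseries\Large Aliasing and minimax rates for a discretely observed} \\[2mm]
 {\bfseries\Large stochastic differential equation} \\[2mm]
 {\bfseries\Large with uniformly distributed time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The solution of
\[
 \dd X(t) = a \int_{-1}^0 X(t+u) \, \dd u \, \dd t + \dd W(t), \qquad a < -\frac{\pi^2}{2},
\]
with a known initial function is observed at the times $\delta, 2\delta, \ldots, n\delta = T$, where $\delta$ is fixed. A continuous record determines $a$ at the rate $\ee^{-v_0(a)T}$, where $v_0(a)$ is the largest real part of a characteristic root. For $a \in \bigl[-\frac{9\pi^2}{2}, -\frac{\pi^2}{2}\bigr)$ and every $\delta$, the local minimax rate of the sample is shown to be $\ee^{-v_0(a)T/\nu}$. Here $\nu = 1$ if the frequency of the unstable roots is not a multiple of $\pi/\delta$. Otherwise $\nu = 3$, except at one value of $a$, where $\nu = 5$. In the last two cases local asymptotic quadraticity fails for every scaling. For smaller $a$ the exact rate is found outside a countable set of pairs $(a,\delta)$. The set of those $a < -\frac{\pi^2}{2}$ at which the rate of the continuous record is lost is empty if $1/\delta$ is an integer, and it is bounded if and only if $\delta$ is a fraction with odd numerator.
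\end{abstract}

\section{Introduction}

Let $(W(t))_{t\geq0}$ be a standard Wiener process and let $X_0$ be a known deterministic continuous function on $[-1,0]$. We consider the stochastic delay differential equation (SDDE)
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t) = a \int_{-1}^0 X(t+u) \, \dd u \, \dd t + \dd W(t), & t \geq 0, \\
  X(t) = X_0(t), & t \in [-1,0],
 \end{cases}
\end{equation}
with unknown $a \in \RR$. Its characteristic roots, or simply roots, are the zeros of
\[
 h_a(\lambda) := \lambda - a \int_{-1}^0 \ee^{\lambda u} \, \dd u, \qquad \lambda \in \CC,
\]
and $v_0(a)$ denotes their largest real part. Following the approach of Gushchin and K\"uchler \cite{GK} for a point delay, Benke and Pap \cite{BP1} studied the likelihood of the continuous record $(X(t))_{t\in[-1,T]}$. For $a < -\frac{\pi^2}{2}$ the solution oscillates with exponentially growing amplitude. Working with a single dominant pair of roots, they obtained periodic local asymptotic mixed normality with scaling $\ee^{-v_0(a)T}$. General delay measures and nearly unstable models are treated in \cite{BP2,BP3}, again for continuous records.

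We ask how far this result extends to the sample
\[
 X(\delta), X(2\delta), \ldots, X(n\delta), \qquad T := n\delta \to \infty,
\]
with a fixed step $\delta > 0$. K\"uchler and S{\o}rensen \cite{KS} constructed $\sqrt{n}$-consistent estimators from such samples of stationary affine SDDEs. We are not aware of minimax results for samples from explosive ones.

It turns out that the rate $\ee^{-v_0(a)T}$ is locally attainable at every $a < -\frac{\pi^2}{2}$ if $1/\delta$ is an integer. For every irrational step, however small, there are infinitely many $a$ at which an exponential factor is lost and no quadratic approximation of the likelihood ratios exists. If there is only one pair of unstable roots, then the exponent is divided by exactly $1$, $3$ or $5$, and all three values occur. The precise statements are in Sections \ref{section_LR} and \ref{section_rates}.

The cause is aliasing: two roots may give the same value of $\ee^{\delta\lambda}$. As an obstacle to identification this is classical, see Phillips \cite{Ph} and Hansen and Sargent \cite{HS}. Our use of it is closer to super-resolution, see Donoho \cite{Do} and Batenkov, Goldman and Yomdin \cite{BGY}. By \cite{BGY}, the resolution limit for $p$ colliding exponentials under deterministic errors of size $\varepsilon$ is $\varepsilon^{1/(2p-1)}$, and our divisor $3$ corresponds to $p = 2$. Heinrich and Kahn \cite{HK} found related local minimax rates for finite mixtures. We borrow two tools from these areas, moment matching and Prony's annihilating polynomials. In \eqref{SDDE}, however, the exponents are confined to a curve, and the amplitudes are generated by the noise and cannot be chosen adversarially. The first fact produces the divisor $5$. Because of the second, the divisors $3$ and $5$ cannot be obtained by comparing two parameter values.

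We recall from \cite[Section 1]{BP1} that
\begin{equation}\label{solution}
 X(t) = x_{0,a}(t) X_0(0) + a \int_{-1}^0 \int_u^0 x_{0,a}(t+u-s) X_0(s) \, \dd s \, \dd u + \int_0^t x_{0,a}(t-s) \, \dd W(s)
\end{equation}
for $t \geq 0$, where the fundamental solution $x_{0,a}$ vanishes on $[-1,0)$ and has Laplace transform $1/h_a$. The roots which matter are described in the next lemma. Its first part is of a standard kind, cf.\ Rei{\ss} \cite{Re}. For $k \in \NN$ put
\[
 I_k := \bigl((2k-1)\pi, 2k\pi\bigr), \qquad b_k := \frac{(2k-1)^2\pi^2}{2}.
\]

\begin{Lem}\label{roots}
There are real analytic functions $g_k : I_k \to (0,\infty)$ and decreasing real analytic diffeomorphisms $\kappa_k : (-\infty,-b_k) \to I_k$, $k \in \NN$, with the following properties.
\begin{enumerate}
 \item[{\rm(i)}] For $a < 0$ the roots with positive real part are
 \[
  \lambda_k(a) := \alpha_k(a) + \ii\kappa_k(a), \qquad \alpha_k(a) := g_k(\kappa_k(a)), \qquad k = 1, \ldots, N(a),
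 \]
 and their conjugates, where $N(a) := \#\{k : b_k < -a\}$. Roots on the imaginary axis occur only for $a = -b_k$, and they are $\pm(2k-1)\pi\ii$. All these roots are simple.
 \item[{\rm(ii)}] The function $g_k$ has exactly one stationary point $y_k^*$. It is a maximum, and $g_k'''(y_k^*) < 0$.
 \item[{\rm(iii)}] With $a_k^* := \kappa_k^{-1}(y_k^*)$ we have $a_1^* \in \bigl(-\frac{9\pi^2}{2}, -\frac{\pi^2}{2}\bigr)$.
\end{enumerate}
\end{Lem}

\section{Quadratic approximations and minimax rates}

Let $\PP_{a,n}$ be the law of the sample, listed backwards as $(X(T-j\delta))_{j=0}^{n-1}$, and let $\EE_{a,n}$ be the corresponding expectation. For fixed $n$ these laws are Gaussian, and they are mutually absolutely continuous by \cite[Lemma 3.1]{BP1}. A test is a measurable function $\varphi : \RR^n \to [0,1]$, and $\|\cdot\|_{\mathrm{TV}}$ is the total variation distance with values in $[0,1]$. The first definition is that of \cite[Section 2]{BP1}, see also Le Cam and Yang \cite{LY}, except that we allow subsequences.

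\begin{Def}
The sampled experiments are locally asymptotically quadratic (LAQ) at $a_0$ along a subsequence if there are scalings $r_n \in \RR$ and statistics $\Delta_n$, $J_n$ such that, along this subsequence and under $\PP_{a_0,n}$,
\[
 \log \frac{\dd\PP_{a_0+r_nh_n,n}}{\dd\PP_{a_0,n}} = h_n\Delta_n - \frac12 h_n^2 J_n + \oo_\PP(1)
\]
for all bounded sequences $(h_n)$, and $(\Delta_n,J_n)$ converges in law to some $(\Delta,J)$ with
\begin{equation}\label{LAQ}
 \PP(J > 0) = 1, \qquad \EE\exp\Bigl\{h\Delta - \frac12 h^2 J\Bigr\} = 1, \quad h \in \RR.
\end{equation}
\end{Def}

Local asymptotic normality and local asymptotic mixed normality, also when they hold only along a subsequence, are special cases.

\begin{Def}
A positive sequence $(r_n)$ is attainable at $a_0$ if there are estimators $\ha_n$ with
\[
 \lim_{M\to\infty} \limsup_{n\to\infty} \sup_{|a-a_0|\leq1/T} \PP_{a,n}(|\ha_n - a| > M r_n) = 0.
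\]
It is the local minimax rate at $a_0$ if, in addition, for some $c > 0$,
\[
 \liminf_{n\to\infty} \, \inf_{\widetilde a_n} \sup_{|a-a_0|\leq1/T} \PP_{a,n}(|\widetilde a_n - a| \geq c r_n) > 0,
\]
where the infimum is taken over all estimators.
\end{Def}

\begin{Rem}
The radius $1/T$ only serves to keep $\ee^{v_0(a)T}$ of the same order throughout the neighbourhood. Our lower bounds use alternatives at distance $\OO(r_n)$, and our upper bound holds on a fixed interval.
\end{Rem}

\section{Aliasing of characteristic roots}

From now on $\delta > 0$ and $a_0 < -\frac{\pi^2}{2}$ are fixed. Put $N := N(a_0)$ and $v_0 := v_0(a_0)$. Let $v_1^+$ be the largest of those $\alpha_k(a_0)$ which are smaller than $v_0$, with $v_1^+ := 0$ if there is none. For $k \leq N$ we refer to $\lambda_k(a_0)$ and its conjugate as the pair $k$.

\begin{Def}
Consider the roots $\lambda$ of $h_{a_0}$ with $\ee^{\delta\lambda} = \ee^{\delta\lambda_k(a_0)}$. The pair $k$ is called aliased if there is more than one such root, and isolated if all of them belong to the pair $k$. It is called resonant if $\delta\kappa_k(a_0) \in \pi\ZZ$, that is, if $\overline{\lambda_k(a_0)}$ is such a root. We put
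\[
 \nu_k := \begin{cases}
  1, & \text{if the pair $k$ is not resonant,} \\
  3, & \text{if it is resonant and $a_0 \ne a_k^*$,} \\
  5, & \text{if it is resonant and $a_0 = a_k^*$.}
 \end{cases}
\]
\end{Def}

If at most one pair is aliased, then all pairs are isolated. For $a_0 \geq -\frac{9\pi^2}{2}$ this is automatic, since $N = 1$. In general we have the following.

\begin{Lem}\label{countable}
The set of all $(a_0,\delta)$ for which at least two pairs are aliased is countable.
\end{Lem}

The losses occur under the following condition.
\begin{enumerate}
 \item[(R)] Exactly one pair $k$ has real part $v_0$, and this pair is resonant.
\end{enumerate}
Under (R) this pair is isolated, and we write $\nu := \nu_k \in \{3,5\}$.

\section{Local behaviour of likelihood ratios}\label{section_LR}

\begin{Pro}\label{separation}
Assume {\rm(R)}, and let $a_n, a_n' \in [a_0 - 1/T, a_0 + 1/T]$. Then $\|\PP_{a_n,n} - \PP_{a_n',n}\|_{\mathrm{TV}} \to 1$ in each of the following cases:
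\begin{enumerate}
 \item[{\rm(i)}] $a_n' = a_0$ and $\ee^{v_0T} |a_n - a_0| \to \infty$;
 \item[{\rm(ii)}] $\ee^{v_0T/(\nu-1)} |a_n - a_n'| \to \infty$.
\end{enumerate}
\end{Pro}

The main lower bound says that the sign of $a - a_0$ may nevertheless be undetectable at much larger distances.

\begin{Pro}\label{lower}
Put $r_n := \exp\{-T\max(v_0/\nu, v_1^+)\}$ if {\rm(R)} holds, and $r_n := \ee^{-v_0T}$ otherwise. There is $c \in (0,1)$ such that, for all large $n$ and all tests $\varphi$,
\[
 \sup_{cr_n \leq a-a_0 \leq r_n/c} \EE_{a,n}(\varphi) + \sup_{cr_n \leq a_0-a \leq r_n/c} \EE_{a,n}(1-\varphi) \geq c.
\]
\end{Pro}

\begin{Pro}\label{noLAQ}
If {\rm(R)} holds, then the sampled experiments are not LAQ at $a_0$ along any subsequence, whatever the scaling.
\end{Pro}

\begin{Rem}
Let $N = 1$ and $\nu = 3$. Then $a_0$ can be told from a given nearby alternative beyond the distance $\ee^{-v_0T}$, and any two given nearby values can be told apart beyond $\ee^{-v_0T/2}$. Yet the sign of $a - a_0$ remains uncertain at the distance $\ee^{-v_0T/3}$.

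Informally, the reason is this. With $\mu := \lambda_1(a) - \lambda_1(a_0)$ and a random complex amplitude $U$, the sample reveals $\Re(U\mu^l)$, $l = 0, 1, \ldots$, up to errors of order $\ee^{-v_0T}$. The first two numbers are spent on $U$. The third gives an essentially quadratic equation for $a$, which has a spurious solution at a random place. Only the fourth, of order $|a-a_0|^3$, rules this solution out. At $a_1^*$ the curve traced by $\mu$ touches its complex conjugate, which costs two further powers.
\end{Rem}

\section{Least squares estimates and minimax rates}\label{section_rates}

Let $m \in \{2N, 2N+2\}$ be the number of roots of $h_{a_0}$ with nonnegative real part. On a small compact interval $K$ centred at $a_0$ they extend to analytic functions of $a$. Let $L$ be the set of these $m$ functions, and put $\zeta_\lambda(a) := \ee^{-\delta\lambda(a)}$ for $\lambda \in L$. For $n \geq 2m$ consider
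\[
 \biggl( \sum_{j=0}^{2m-1} \Bigl( X(T-j\delta) - \sum_{\lambda\in L} A_\lambda \zeta_\lambda(a)^j \Bigr)^2 \biggr)^{1/2}
\]
as a function of $a \in K$ and of $A_\lambda \in \CC$ with $A_{\overline\lambda} = \overline{A_\lambda}$. Let $(\ha_n, (\hA_\lambda)_{\lambda\in L})$ be the first point of a fixed dense sequence at which it exceeds its infimum by less than $1$.

\begin{Pro}\label{upper}
If $K$ is small enough, then for every isolated pair $k$,
\[
 \lim_{M\to\infty} \, \sup_{n\geq2m} \, \sup_{a\in K} \PP_{a,n}\bigl( |\ha_n - a| > M \ee^{-\alpha_k(a)T/\nu_k} \bigr) = 0.
\]
\end{Pro}

Together with Proposition \ref{lower} this gives our main result.

\begin{Pro}\label{rate}
If at most one pair is aliased, then the local minimax rate at $a_0$ is
\[
 \exp\Bigl\{ -T \max_{1\leq k\leq N} \frac{\alpha_k(a_0)}{\nu_k} \Bigr\}.
\]
\end{Pro}

\begin{Cor}
For $a_0 \in \bigl[-\frac{9\pi^2}{2}, -\frac{\pi^2}{2}\bigr)$ and every $\delta > 0$, the local minimax rate at $a_0$ is
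\[
 \begin{cases}
  \ee^{-v_0T}, & \text{if $\delta\kappa_1(a_0) \notin \pi\ZZ$,} \\
  \ee^{-v_0T/3}, & \text{if $\delta\kappa_1(a_0) \in \pi\ZZ$ and $a_0 \ne a_1^*$,} \\
  \ee^{-v_0T/5}, & \text{if $\delta\kappa_1(a_0) \in \pi\ZZ$ and $a_0 = a_1^*$.}
 \end{cases}
\]
\end{Cor}

All three cases occur, by Lemma \ref{roots}\,(iii). For orientation, the second one occurs at $\delta = 2/3$, $a_0 \approx -21.4$, and the third one at $\delta \approx 0.598$, $a_1^* \approx -32.8$.

Finally we describe the effect of the step. Let $E_\delta$ be the set of all $a_0 < -\frac{\pi^2}{2}$ at which $\ee^{-v_0(a_0)T}$ is not attainable.

\begin{Pro}\label{steps}
{\rm(i)} If $1/\delta \in \NN$, then $E_\delta$ is empty.

{\rm(ii)} If $\delta = p/q$ with $p, q \in \NN$ and $p$ odd, then $E_\delta$ is bounded.

{\rm(iii)} For every other $\delta > 0$, condition {\rm(R)} holds at a sequence of points tending to $-\infty$, and these points belong to $E_\delta$.
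\end{Pro}

\begin{Rem}
The results are local: the estimator uses the interval $K$, and global identifiability is not discussed. On the countable set of Lemma \ref{countable}, Propositions \ref{lower} and \ref{upper} remain valid, but we do not claim that they match.
\end{Rem}

\section{Proofs}

\noindent{\bf Proof of Lemma \ref{roots}.}
Put $b := -a > 0$. As $h_a(0) \ne 0$, the roots are the nonzero solutions of
\begin{equation}\label{char}
 b\ee^{-\lambda} = b + \lambda^2.
\end{equation}
For $\lambda = x + \ii y$ this reads
\begin{equation}\label{charxy}
 b\ee^{-x}\cos y = b + x^2 - y^2, \qquad b\ee^{-x}\sin y = -2xy.
\end{equation}
There is no solution with $x > 0 = y$. For $x = 0 < y$ we get $y = (2k-1)\pi$ and $b = b_k$. At a root, the derivative of $\lambda h_a(\lambda) = \lambda^2 + b - b\ee^{-\lambda}$ equals $\lambda^2 + 2\lambda + b$, with imaginary part $2y(x+1)$. Hence the roots with $x \geq 0$ are simple.

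For $x, y > 0$, \eqref{charxy} holds if and only if $y \in I_k$ for some $k$, $b = -2xy\ee^x/\sin y$, and
\[
 \Phi(x,y) := 2x(\ee^x - \cos y) + D\sin y = 0, \qquad D := y - \frac{x^2}{y}.
\]
Subscripts $x$, $y$ will denote partial derivatives. For $y \in I_k$ we have $\Phi(0,y) < 0$, $\Phi_x > 0$ for $x \geq 0$, and $\Phi \to \infty$ as $x \to \infty$. So there is a unique positive solution $x = g_k(y)$, and it is analytic. On this curve
\begin{equation}\label{curve}
 2x^2 \leq 2x(\ee^x - 1) \leq y|\sin y|, \qquad b = \frac{y^2-x^2}{1-\ee^{-x}\cos y} = y^2 - x^2 - 2xy\cot y.
\end{equation}
Thus $g_k \to 0$ at both ends of $I_k$, and $b = b(y)$ tends to $b_k$ at the left end and to $\infty$ at the right end. Differentiating \eqref{char} along the curve gives $(\lambda^2+2\lambda+b)(g_k'+\ii) = b'(y)(\ee^{-\lambda}-1)$, so $b'(y) \ne 0$. This proves (i).

By \eqref{curve} and $y > \pi$, on the curve we have
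\[
 D \geq y - \tfrac12, \qquad 1 < D_y < 1.2, \qquad -\tfrac19 < D_{yy} < 0, \qquad 2D_y - D_{yyy} > 2.
\]
Put $s := -\sin y > 0$. At a stationary point of $g_k$ we have $\Phi_y = 0$, that is,
\begin{equation}\label{stationary}
 D\cos y = (2x + D_y)s.
\end{equation}
Since $2x + D_y < \sqrt{2y} + 1.2 < 2D$, this gives $0 < \cos y < 2s$. At such a point, using \eqref{stationary} in the last line,
\begin{align*}
 \Phi_{yy} &= 2(x+D_y)\cos y + (D - D_{yy})s > 0, \\
 \Phi_{xy} &= -(2 + 2x/y^2)s - (2x/y)\cos y < 0, \\
 \Phi_{yyy} &= (2D_y - D_{yyy})s + 3D_{yy}\cos y > 2s - \tfrac23 s > 0.
\end{align*}
Consequently $g_k'' = -\Phi_{yy}/\Phi_x < 0$ and $g_k''' = -(\Phi_{yyy} + 3\Phi_{xy}g_k'')/\Phi_x < 0$. The function $g_k$ attains its maximum, and each stationary point is a strict local maximum, so there is exactly one. This proves (ii).

At the stationary point of $g_1$ we have $y \in (\frac{3\pi}{2}, 2\pi)$, and $2x(\ee^x-1) < 2\pi$ gives $x < 1.3$. Hence $2x + D_y < 3.8 < D$, so $|\cot y| < 1$ by \eqref{stationary}, and $y < \frac{7\pi}{4} < 5.5$. Now \eqref{curve} yields $b < y^2 + x(2y-x) < 43 < \frac{9\pi^2}{2}$.
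\proofend

\noindent{\bf Proof of Lemma \ref{countable}.}
If two pairs are aliased, then some pair is not isolated or two pairs are resonant. So, for some $k < l$, either $\alpha_k(a_0) = \alpha_l(a_0)$ or $\kappa_k(a_0)/\kappa_l(a_0)$ is rational. As $b = -a \to \infty$ we have $\lambda_k(a) \to 2k\pi\ii$. Taking absolute values in \eqref{char} and then using the second equation of \eqref{charxy}, we get
\[
 \alpha_k(a) \sim \frac{4k^2\pi^2}{b}, \qquad \kappa_k(a) = 2k\pi\Bigl(1 - \frac{8k^2\pi^2}{b^2} + \oo(b^{-2})\Bigr).
\]
Hence the analytic functions $\alpha_k - \alpha_l$ and $\kappa_k/\kappa_l$ are not constant, and only countably many $a_0$ qualify. For each of them, aliasing occurs for only countably many $\delta$.
\proofend

In the following, $c$ and $C$ are positive constants which may change from line to line. Unless stated otherwise, they depend only on $a_0$, $\delta$ and $X_0$. We shrink $K$ whenever necessary.

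Roots with real part at least $-1$ have modulus at most $\ee|a|$. Hence, by Rouch\'e's theorem, there are $\eta \in (0,1)$ and $K$ such that, for $a \in K$, the only roots with real part at least $-\eta$ are $\lambda(a)$, $\lambda \in L$, and these are simple and have real part greater than $-\eta/2$. Omitting the argument of $\lambda$, define $q_a$ by
\[
 x_{0,a}(t) = \sum_{\lambda\in L} \frac{\ee^{\lambda t}}{h_a'(\lambda)} + q_a(t), \qquad t \geq -1.
\]
As in \cite[Lemma 1.1]{GK}, Laplace inversion and the residue theorem give
\[
 q_a(t) = \ee^{-t} + \frac{1}{2\pi\ii} \int_{\Re z=-\eta} \ee^{zt} \Bigl( \frac{1}{h_a(z)} - \frac{1}{z+1} \Bigr) \dd z, \qquad t > 0.
\]
On this line the bracket and its derivative in $a$ are bounded by $C/(1+|z|^2)$. Thus $|q_a(t)| + |\partial_a q_a(t)| \leq C\ee^{-\eta t}$ for $t \geq -1$ and $a \in K$. By \eqref{solution},
\begin{equation}\label{modes}
 X(t) = \sum_{\lambda\in L} \ee^{\lambda t} M_\lambda(t) + R(t), \qquad t \geq 0,
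\end{equation}
where $R(t)$ and $\partial_a R(t)$ are bounded in $L^2(\PP)$ uniformly in $t \geq 0$ and $a \in K$, and
\[
 M_\lambda(t) := \frac{1}{h_a'(\lambda)} \Bigl( X_0(0) + a \int_{-1}^0 \int_u^0 \ee^{\lambda(u-s)} X_0(s) \, \dd s \, \dd u + \int_0^t \ee^{-\lambda s} \, \dd W(s) \Bigr).
\]

\begin{Lem}\label{last}
Let $a \in K$, $n \geq 2m$ and $A_\lambda := \ee^{\lambda T} M_\lambda(T)$. Then
\[
 X(T-j\delta) = \sum_{\lambda\in L} A_\lambda \zeta_\lambda(a)^j + \varepsilon_j, \qquad \EE(\varepsilon_j^2) \leq C, \qquad 0 \leq j < 2m,
\]
and $\Var(\Re(zA_{\lambda_k})) \geq c|z|^2 \ee^{2\alpha_k(a)T}$ for all $z \in \CC$ and $k \leq N$.
\end{Lem}

\noindent{\bf Proof.}
The first claim follows from \eqref{modes}, because $\int_t^T \ee^{\lambda(t-s)} \, \dd W(s)$ has bounded variance for $0 \leq T - t \leq 2m\delta$. Since $\kappa_k(a) \ne 0$, compactness gives $\int_0^\delta (\Re(z\ee^{-\lambda_k s}))^2 \, \dd s \geq c|z|^2$, which implies the second claim.
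\proofend

For a fixed pair $k$ we use $t := \kappa_k(a) - \kappa_k(a_0)$ as a local coordinate on $K$, and write
\begin{equation}\label{mu}
 \mu := \lambda_k(a) - \lambda_k(a_0) = f(t) + \ii t, \qquad f(t) = f_1t + f_2t^2 + f_3t^3 + \cdots, \qquad \zeta := \zeta_{\lambda_k}(a).
\end{equation}
The same quantities for a second point $a'$ are $t'$, $\mu'$, $\zeta'$, and $\zeta_0 := \zeta_{\lambda_k}(a_0)$. For a resonant pair $\zeta_0$ is real. By Lemma \ref{roots}\,(ii), $f_1 \ne 0$ if $\nu_k = 3$, while $f_1 = 0$ and $f_3 \ne 0$ if $\nu_k = 5$. Put
\[
 P_{a,a'}(z) := \prod_{\lambda\in L:\ \zeta_\lambda(a_0)\ne\zeta_0} (z - \zeta_\lambda(a))(z - \zeta_\lambda(a')).
\]
Suppose that the pair is isolated. Then this polynomial has degree $2m-2$ in the nonresonant case. In the resonant case it has degree $2m-4$ and real coefficients. For small $K$ there is a disc centred at $\zeta_0$ which contains $\zeta$ and on which $|P_{a,a'}| \geq c$, for all $a, a' \in K$.

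\begin{Lem}\label{nodes}
For $a, a' \in K$ we have $|\zeta - \zeta'| \geq c|a-a'|$. If the pair $k$ is resonant, then also
\[
 |\zeta - \overline\zeta| \geq c|a-a_0|, \qquad |\zeta - \overline{\zeta'}| \geq c|a-a'|^{\nu_k-2}.
\]
\end{Lem}

\noindent{\bf Proof.}
The maps $a \mapsto t$ and $\mu \mapsto \zeta_0\ee^{-\delta\mu}$ are locally bi-Lipschitz, and in the resonant case the second one commutes with conjugation. The first two bounds follow from $\Im\mu = t$. Further,
\[
 c|t|^{\nu_k-2} \leq |f(t) - f(-t)| \leq |f(t) - f(t')| + C|t+t'| \leq C|\mu - \overline{\mu'}|.
\]
The same holds with $t$ and $t'$ interchanged, which gives the third bound.
\proofend

The next lemma replaces the sample by a regression model in which the joint law of the amplitudes and the errors does not depend on $a$. The lower bound on the covariance matrix ensures that a part of each amplitude stays random even when all errors are known.

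\begin{Lem}\label{regression}
There is $\sigma > 0$ and, for each $n$, a Gaussian vector $(V_1, \ldots, V_N, Z_0, \ldots, Z_{n-1})$ in $\CC^N \times \RR^n = \RR^{2N+n}$ with covariance matrix at least $\sigma^2 I$ and with $\EE|V_k|^2 \leq C$, such that the law $\QQ_{a,n}$ of
\[
 Y_j := \sum_{k=1}^N 2\ee^{\alpha_k(a_0)T} \Re\bigl(V_k \ee^{-\lambda_k(a)j\delta}\bigr) + Z_j, \qquad 0 \leq j < n,
\]
satisfies $\sup_{|a-a_0|\leq T^{-6}} \|\PP_{a,n} - \QQ_{a,n}\|_{\mathrm{TV}} \to 0$.
\end{Lem}

\noindent{\bf Proof.}
Let $\Xi(a)$ be the Gaussian vector with coordinates
\begin{align*}
 V_k(a) &:= \ee^{(\lambda_k(a)-\alpha_k(a_0))T} M_{\lambda_k}(\infty), \\
 Z_j(a) &:= X(T-j\delta) - \sum_{k=1}^N 2\Re\bigl(\ee^{\lambda_k(a)(T-j\delta)} M_{\lambda_k}(\infty)\bigr),
\end{align*}
computed under the parameter $a$, and let $\Sigma(a)$ be its covariance matrix. We take $\Xi(a_0)$ as the vector in the statement. Clearly $\EE|V_k|^2 \leq C$. The measures $\PP_{a,n}$ and $\QQ_{a,n}$ are the images of the laws of $\Xi(a)$ and $\Xi(a_0)$ under the same linear map, so it is enough to compare these two laws.

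First let $a = a_0$. Replacing $\dd W(s)$ by $\omega(s)\,\dd s$ in $\Xi(a_0) - \EE\Xi(a_0)$ defines an operator $\cL : L^2(0,\infty) \to \RR^{2N+n}$ with $\Sigma(a_0) = \cL\cL^*$. Take a smooth function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$, and a smooth function $\psi$ supported in $(-\delta/2,\delta/2)$ with $\psi(0) = 1$. For $u \in \CC^N$ and $z \in \RR^n$ put
\begin{gather*}
 x(s) := \chi(s) \sum_{k=1}^N 2\Re(u_k\ee^{\lambda_k s}) + \sum_{j=0}^{n-1} z_j \psi(s - T + j\delta), \\
 \omega(s) := x'(s) - a_0 \int_{s-1}^s x(r) \, \dd r.
\end{gather*}
The first term of $x$ contributes to $\omega$ only on $[0,\delta+1]$, and the translates of $\psi$ have disjoint supports. Hence $\omega$ has compact support and $\|\omega\|_{L^2} \leq \sigma^{-1}|(u,z)|$, with $\sigma > 0$ independent of $n$. Since $x$ vanishes on $[-1,0]$, the Laplace transforms satisfy $\widehat\omega = h_{a_0}\widehat x$, so $x = x_{0,a_0} * \omega$. The meromorphic function $\widehat x$ has at most a simple pole at $\lambda_k$, with residue $u_k$. Therefore $\widehat\omega(\lambda_k) = h_{a_0}'(\lambda_k)u_k$, and
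\[
 \cL\omega = \bigl( (\ee^{\ii\kappa_k(a_0)T}u_k)_{k\leq N}, z \bigr).
\]
Thus every $\xi \in \RR^{2N+n}$ is of the form $\cL\omega$ with $\|\omega\|_{L^2} \leq |\xi|/\sigma$. Then $|\xi|^2 = \langle\omega, \cL^*\xi\rangle \leq |\xi| \, \|\cL^*\xi\|_{L^2}/\sigma$, which means $\Sigma(a_0) \geq \sigma^2 I$.

Now let $|a-a_0| \leq T^{-6}$ with $T$ large. By \eqref{modes}, with $s = T - j\delta$,
\[
 Z_j(a) = R(s) - \sum_{k=1}^N 2\Re \int_s^\infty \frac{\ee^{\lambda_k(s-r)}}{h_a'(\lambda_k)} \, \dd W(r) + \sum_{\lambda\in L:\ \Re\lambda(a_0)=0} \ee^{\lambda s} M_\lambda(s),
\]
and $|\Re\lambda(a)| \leq C/T$ in the last sum. Hence all coordinates of $\Xi(a)$ and their derivatives in $a$ have $L^2(\PP)$-norm at most $CT^2$. The dimension is at most $CT$, so, with the Hilbert--Schmidt norm,
\[
 |\EE\Xi(a) - \EE\Xi(a_0)| + \|\Sigma(a) - \Sigma(a_0)\|_{\mathrm{HS}} \leq CT^5|a-a_0| \leq C/T.
\]
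The Kullback--Leibler divergence of the two laws equals
\[
 \frac12 \bigl|\Sigma(a_0)^{-1/2}(\EE\Xi(a) - \EE\Xi(a_0))\bigr|^2 + \frac12 \sum_i \bigl(\gamma_i - \log(1+\gamma_i)\bigr),
\]
where $\gamma_i$ are the eigenvalues of $\Sigma(a_0)^{-1/2}(\Sigma(a)-\Sigma(a_0))\Sigma(a_0)^{-1/2}$. As $\sum_i \gamma_i^2 \leq C/T^2$, the divergence is $\OO(T^{-2})$, and Pinsker's inequality completes the proof.
\proofend

For a fixed pair $k$, for $a, a' \in K$ and $U, U' \in \CC$, put
\[
 d(a,U;a',U') := \biggl( \sum_{j=0}^\infty \Bigl[ \Re\bigl(U\ee^{-\lambda_k(a)j\delta}\bigr) - \Re\bigl(U'\ee^{-\lambda_k(a')j\delta}\bigr) \Bigr]^2 \biggr)^{1/2}.
\]

\begin{Lem}\label{coupling}
For each $B \geq 1$ there are $c_B > 0$ and $n_B \in \NN$ such that the following holds for $n \geq n_B$. Let $\Pi$, $\Pi'$ be probability measures on $[a_0 - T^{-6}, a_0 + T^{-6}]$. Let $(a,U)$ and $(a',U')$ be random elements of $\RR \times \CC$ on a common probability space, with laws bounded by $B\,\Pi\otimes\mathrm{Leb}$ and $B\,\Pi'\otimes\mathrm{Leb}$, respectively. Assume that, almost surely, $|U|, |U'| \leq B$ and
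\begin{equation}\label{close}
 \ee^{\alpha_k(a_0)T} d(a,U;a',U') + \sum_{l\ne k} \ee^{\alpha_l(a_0)T}|a-a'| \leq B.
\end{equation}
Then every test $\varphi$ satisfies
\[
 \int \EE_{\vartheta,n}(\varphi) \, \Pi(\dd\vartheta) + \int \EE_{\vartheta,n}(1-\varphi) \, \Pi'(\dd\vartheta) \geq c_B.
\]
\end{Lem}

\noindent{\bf Proof.}
By Lemma \ref{regression} we may replace $\PP_{\vartheta,n}$ by $\QQ_{\vartheta,n}$. Write $(V,Z) = G + \sigma\xi$, where $G$ is Gaussian and $\xi$ is an independent standard normal vector, and put $H := (G, (V_l)_{l\ne k})$. Given $H$, the amplitude $V_k$ has the law $\cN_2(G_k, \sigma^2I)$. Given $H$ and $V_k = u$, the vector $Y$ has the law $\cN_n(S_H(\vartheta,u), \sigma^2I)$, where $S_H(\vartheta,u)$ is obtained from the formula for $Y$ by replacing $Z$ with the corresponding part of $G$.

With probability at least $1/2$, the value of $H$ satisfies $|G_k| \leq C$ and $|V_l| \leq C$ for $l \ne k$. Fix such a value. The conditional density of $V_k$ is then at least some $p_B > 0$ on $\{|u| \leq B\}$. The $\ell^2$-norm of $(\ee^{-\lambda_l(a)j\delta} - \ee^{-\lambda_l(a')j\delta})_{j\geq0}$ is at most $C|a-a'|$, so \eqref{close} gives $|S_H(a,U) - S_H(a',U')| \leq CB$. Let $\overline\varphi(S)$ be the integral of $\varphi$ with respect to $\cN_n(S,\sigma^2I)$. By the bounds on the two laws, the conditional sum of the two errors is at least
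\[
 \frac{p_B}{B} \EE\bigl[ \overline\varphi(S_H(a,U)) + 1 - \overline\varphi(S_H(a',U')) \bigr],
\]
where the expectation is over $(a,U,a',U')$. The expression in brackets is at least one minus the total variation distance of two normal laws with covariance $\sigma^2I$ whose means differ by at most $CB$. This is bounded below by a positive constant independent of $n$.
\proofend

\begin{Lem}\label{matching}
Let the pair $k$ be resonant and let $\rho := \max(|\mu|,|\mu'|) \leq \alpha_k(a_0)/2$. If $\Re(U\mu^l) = \Re(U'\mu'^l)$ for $l = 0, 1$, then
\[
 d(a,U;a',U') \leq C \, |U| \, |\mu-\mu'| \, |\mu-\overline{\mu'}|.
\]
If the equality also holds for $l = 2$, then the right hand side may be multiplied by $\rho$.
\end{Lem}

\noindent{\bf Proof.}
As $\zeta_0$ is real, the $j$-th bracket in the definition of $d$ equals $\zeta_0^j F(j\delta)$, where $F(s) := \Re(U\ee^{-\mu s}) - \Re(U'\ee^{-\mu's})$. With $Q := (\mu-\mu')(\mu-\overline{\mu'})$ we have
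\[
 \Bigl(\frac{\dd}{\dd s} + \mu'\Bigr)\Bigl(\frac{\dd}{\dd s} + \overline{\mu'}\Bigr) F(s) = \Re(UQ\ee^{-\mu s}) =: F_1(s).
\]
Since $F(0) = F'(0) = 0$, the function $F$ is the convolution on $[0,\infty)$ of $\ee^{-\mu's}$, $\ee^{-\overline{\mu'}s}$ and $F_1$. From $|F_1(s)| \leq |UQ|\ee^{\rho s}$ we get $|F(s)| \leq |UQ|s^2\ee^{\rho s}$. Under the additional assumption $F_1(0) = F''(0) = 0$, so $|F_1(s)| \leq |UQ|\rho s\ee^{\rho s}$ and $|F(s)| \leq |UQ|\rho s^3\ee^{\rho s}$. It remains to sum over $j$, using $|\zeta_0| = \ee^{-\alpha_k(a_0)\delta}$.
\proofend

\noindent{\bf Proof of Proposition \ref{separation}.}
We use \eqref{mu} with $a = a_n$ and $a' = a_n'$. Put $P(z) := P_{a,a'}(z)(z-\zeta_0)$ in case (i), and $P(z) := P_{a,a'}(z)(z-\zeta')(z-\overline{\zeta'})$ in case (ii). This polynomial has degree less than $2m$ and bounded real coefficients $p_j$. Let $S_n := \sum_j p_j X(T-j\delta)$. As $P$ vanishes at all $\zeta_\lambda(a')$, Lemma \ref{last} gives $\EE_{a',n}(S_n^2) \leq C$. Under the parameter $a$, the Gaussian variable $S_n$ differs from $2\Re(A_{\lambda_k}P(\zeta))$ by a term bounded in $L^2(\PP)$. So its standard deviation $s_n$ is at least $c|P(\zeta)|\ee^{v_0T} - C$. By Lemma \ref{nodes}, $|P(\zeta)| \geq c|a-a_0|$ in case (i) and $|P(\zeta)| \geq c|a-a'|^{\nu-1}$ in case (ii). Hence $s_n \to \infty$, and the probability of $\{|S_n| > \sqrt{s_n}\}$ tends to $1$ under $a_n$ and to $0$ under $a_n'$.
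\proofend

\noindent{\bf Proof of Proposition \ref{lower}.}
Write $r := r_n$. If (R) fails, apply Lemma \ref{coupling} with any $k$, with $a = a_0 + r$ and $a' = a_0 - r$, and with $U = U'$ uniformly distributed on the unit square. Condition \eqref{close} holds because $d(a,U;a',U) \leq Cr$.

Assume (R). Let $(u,s,\theta)$ be uniformly distributed on $[1,2]^3$. Define $a$ and $a'$ through their coordinates
\[
 t := rs, \qquad t' := \begin{cases} -\theta t, & \text{if $\nu = 3$,} \\ -t + \theta t^3, & \text{if $\nu = 5$,} \end{cases}
\]
and put
\begin{gather*}
 \tau := \frac{|\mu|^2 - |\mu'|^2}{2(f(t)-f(t'))}, \qquad w := \frac{f(t)-\tau}{t}, \qquad w' := \frac{f(t')-\tau}{t'}, \\
 U := u(1+\ii w), \qquad U' := u(1+\ii w').
\end{gather*}
Using $\mu^2 = 2f(t)\mu - |\mu|^2$ we find
\[
 \Re U = u, \qquad \Re(U\mu) = u\tau, \qquad \Re(U\mu^2) = u\bigl(2f(t)\tau - |\mu|^2\bigr).
\]
The same formulas hold with primes, so by the choice of $\tau$,
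\begin{equation}\label{three}
 \Re(U\mu^l) = \Re(U'\mu'^l), \qquad l = 0, 1, 2.
\end{equation}

Next we check the conditions on the laws. If $\nu = 3$, then
\[
 f(t) - f(t') = r\bigl(f_1s(1+\theta) + \OO(r)\bigr), \qquad |\mu|^2 - |\mu'|^2 = r^2\bigl((1+f_1^2)s^2(1-\theta^2) + \OO(r)\bigr).
\]
If $\nu = 5$, then
\[
 f(t) - f(t') = r^3\bigl(2f_3s^3 + \OO(r)\bigr), \qquad |\mu|^2 - |\mu'|^2 = r^4\bigl(2\theta s^4 + \OO(r)\bigr).
\]
All remainders are analytic in $(r,s,\theta)$ near $\{0\} \times [1,2]^2$. Hence $\tau$ is well defined for small $r > 0$, and $t/r$, $t'/r$, $w$, $w'$ extend analytically to $r = 0$. Their values there are
\[
 \begin{array}{c|cccc}
  & t/r & w & t'/r & w' \\ \hline
  \nu = 3 & s & f_1 - \beta(1-\theta) & -s\theta & f_1 - \beta(1-1/\theta) \\
  \nu = 5 & s & -\theta/(2f_3) & -s & \theta/(2f_3)
 \end{array}
\]
with $\beta := (1+f_1^2)/(2f_1)$ in the first row. Consequently, as $r \to 0$, the maps
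\[
 (u,s,\theta) \mapsto (t/r, u, uw), \qquad (u,s,\theta) \mapsto (t'/r, u, uw')
\]
converge in $C^1([1,2]^3)$ to injective maps with nonvanishing Jacobians. For small $r$ they are therefore injective, with Jacobians bounded away from zero. Thus $(t/r,U)$ and $(t'/r,U')$ are bounded and have bounded densities, uniformly in $n$. Let $\Pi$ and $\Pi'$ be the laws of the parameter under which its coordinate is uniform on $[r/2,5r]$ and on $[-5r,-r/2]$, respectively. Then the laws of $(a,U)$ and $(a',U')$ satisfy the assumptions of Lemma \ref{coupling} with some $B$ independent of $n$.

Finally, $\rho \leq Cr$ and $|\mu - \overline{\mu'}| \leq |f(t)-f(t')| + |t+t'| \leq Cr^{\nu-2}$. By \eqref{three} and Lemma \ref{matching}, $d(a,U;a',U') \leq Cr^\nu$. The left hand side of \eqref{close} is thus at most $C\ee^{v_0T}r^\nu + C\ee^{v_1^+T}r \leq C$. The measures $\Pi$ and $\Pi'$ lie on opposite sides of $a_0$, at distances of exact order $r$. Lemma \ref{coupling}, applied to the test $1-\varphi$, gives the claim.
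\proofend

\noindent{\bf Proof of Proposition \ref{noLAQ}.}
Suppose that LAQ holds with scalings $r_n$. All limits are taken along the given subsequence. If $|r_n| \geq T\ee^{-v_0T}$ infinitely often, then $h_n := T\ee^{-v_0T}/r_n$ converges along a further subsequence. Along it the likelihood ratio of $a_0 + T\ee^{-v_0T}$ against $a_0$ converges in law to a strictly positive variable, which contradicts Proposition \ref{separation}\,(i). So $|r_n| < T\ee^{-v_0T}$ eventually.

Fix $h > 0$ and put $a := a_0 + hr_n$, $a' := a_0 + 2hr_n$. We claim that
\begin{equation}\label{overlap}
 \liminf_n \bigl(1 - \|\PP_{a,n} - \PP_{a',n}\|_{\mathrm{TV}}\bigr) \geq c,
\end{equation}
with $c$ independent of $h$. We may assume $r_n \ne 0$. Let $U$ be uniform on the unit square and put
\[
 \Re U' := \Re U, \qquad \Im U' := \frac{t}{t'}\Im U + \frac{f(t')-f(t)}{t'}\Re U.
\]
The two coefficients tend to $1/2$ and $f_1/2$. So for large $n$ the variable $U'$ and its density are bounded by constants independent of $h$. Moreover, $\Re(U'\mu') = \Re(U\mu)$. By Lemma \ref{matching}, the left hand side of \eqref{close} is at most $C\ee^{v_0T}h^2r_n^2 + C\ee^{v_1^+T}h|r_n|$, which tends to $0$. Lemma \ref{coupling} with point masses $\Pi$, $\Pi'$ gives \eqref{overlap}.

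By \eqref{LAQ}, the likelihood ratios of $a$ and $a'$ against $a_0$ converge in law to variables with mean $1$. So they are uniformly integrable, and so is their geometric mean. The Hellinger affinity of $\PP_{a,n}$ and $\PP_{a',n}$ is at least $1 - \|\PP_{a,n} - \PP_{a',n}\|_{\mathrm{TV}}$, hence in the limit
\[
 c \leq \EE\exp\Bigl\{\frac32 h\Delta - \frac54 h^2J\Bigr\}.
\]
With $p := 21/20$ the exponent equals $\frac1p\bigl(\frac32 ph\Delta - \frac12(\frac32 ph)^2J\bigr) - \frac{11}{160}h^2J$. H\"older's inequality and \eqref{LAQ} give
\[
 c \leq \Bigl( \EE\exp\Bigl\{-\frac{231}{160}h^2J\Bigr\} \Bigr)^{1/21}.
\]
As $h \to \infty$, the right hand side tends to $0$ because $\PP(J > 0) = 1$. This is a contradiction.
\proofend

\noindent{\bf Proof of Proposition \ref{upper}.}
Let $a \in K$ be the true value, put $a' := \ha_n$, and use the notation of Lemma \ref{last} and \eqref{mu}. Put $\Gamma := 1 + 2(\sum_{j<2m}\varepsilon_j^2)^{1/2}$, so that $\EE\Gamma \leq C$. By the definition of the estimator, the true and the fitted exponential sums differ by at most $\Gamma$ at $j = 0, \ldots, 2m-1$. Hence
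\begin{equation}\label{Prony}
 \Bigl| \sum_{\lambda\in L} A_\lambda P(\zeta_\lambda(a)) - \sum_{\lambda\in L} \hA_\lambda P(\zeta_\lambda(a')) \Bigr| \leq C\Gamma
\end{equation}
simultaneously for all polynomials $P$ of degree less than $2m$ with coefficients bounded by a given constant. Write $A := A_{\lambda_k}$ and $\hA := \hA_{\lambda_k}$. We show that
\begin{equation}\label{pathwise}
 |\Re A| \, |a'-a|^{\nu_k} \leq C\Gamma.
\end{equation}

In the nonresonant case, \eqref{Prony} with $P(z) = P_{a,a'}(z)(z-\zeta')$ gives $|A|\,|\zeta-\zeta'| \leq C\Gamma$, and Lemma \ref{nodes} yields \eqref{pathwise}.

In the resonant case put $D := |\zeta-\zeta'|\,|\zeta-\overline{\zeta'}|$. Multiply $P_{a,a'}(z)$ by three of the factors $z-\zeta$, $z-\overline\zeta$, $z-\zeta'$, $z-\overline{\zeta'}$, omitting first $z-\zeta$ and then $z-\zeta'$. From \eqref{Prony} we obtain
\[
 |A| \, D \, |\zeta-\overline\zeta| \leq C\Gamma, \qquad |\hA| \, D \, |\zeta'-\overline{\zeta'}| \leq C\Gamma.
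\]
Next let $\ell$ be the affine function which agrees with $1/P_{a,a'}$ at $\zeta$ and $\overline\zeta$, taken constant if $\zeta$ is real. Its coefficients are bounded, since $1/P_{a,a'}$ and its derivative are bounded on a disc containing both points. The choice $P = \ell P_{a,a'}$ gives $|\Re A| \leq C(|\hA| + \Gamma)$. Together the three inequalities imply
\[
 |\Re A| \, D \, \bigl(|\zeta-\overline\zeta| + |\zeta'-\overline{\zeta'}|\bigr) \leq C\Gamma.
\]
By Lemma \ref{nodes}, $D \geq c|a-a'|^{\nu_k-1}$ and the sum in parentheses is at least $c|a-a'|$. This proves \eqref{pathwise}.

By \eqref{pathwise}, the probability in the statement is at most
\[
 \PP\bigl(|\Re A| \leq M^{-\nu_k/2}\ee^{\alpha_k(a)T}\bigr) + \PP\bigl(C\Gamma \geq M^{\nu_k/2}\bigr) \leq CM^{-\nu_k/2}.
\]
Here we used the variance bound of Lemma \ref{last} for the Gaussian variable $\Re A$, and Markov's inequality.
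\proofend

\noindent{\bf Proof of Proposition \ref{rate}.}
All pairs are isolated, and $T|\alpha_k(a) - \alpha_k(a_0)| \leq C$ for $|a-a_0| \leq 1/T$. So the rate is attainable by Proposition \ref{upper}. At most one pair is resonant. Hence the maximum in the statement equals $\max(v_0/\nu, v_1^+)$ under (R), and $v_0$ otherwise. For an arbitrary estimator $\widetilde a_n$, apply Proposition \ref{lower} to the indicator of $\{\widetilde a_n \leq a_0\}$. It follows that $\sup_{|a-a_0|\leq r_n/c} \PP_{a,n}(|\widetilde a_n - a| \geq cr_n) \geq c/2$ for all large $n$.
\proofend

\noindent{\bf Proof of Proposition \ref{steps}.}
If $\lambda$ and $\lambda'$ are roots with positive real part and $\ee^\lambda = \ee^{\lambda'}$, then $\lambda^2 = \lambda'^2$ by \eqref{char}, so $\lambda = \lambda'$. Hence no pair is aliased when $1/\delta \in \NN$, and (i) follows from Proposition \ref{upper}.

For the other parts, let $x + \ii y$ and $x' + \ii y'$ be roots for the same $b = -a$, with $0 < x' \leq x$ and $y, y' > 0$. The function
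\[
 \Psi(\xi,y) := |b + (\xi+\ii y)^2|^2 = (y^2+\xi^2-b)^2 + 4b\xi^2
\]
increases in $\xi \geq 0$, and \eqref{char} gives $\Psi(x,y) = b^2\ee^{-2x} \leq b^2\ee^{-2x'} = \Psi(x',y')$. So $\Psi(\xi,y) \leq \Psi(\xi,y')$ for $\xi \in [x',x]$, that is,
\begin{equation}\label{compare}
 |y^2 + \xi^2 - b| \leq |y'^2 + \xi^2 - b|, \qquad \xi \in [x',x].
\end{equation}

(ii) Let $b \to \infty$ and $x = v_0(-b)$. In this paragraph $C$ is an absolute constant. By Lemma \ref{roots}\,(i) we have $y < \sqrt{2b} + \pi$, and we may choose the second root so that $|y' - \sqrt b| \leq 2\pi$. By \eqref{curve}, $x'^2 \leq x^2 \leq C\sqrt b$. Hence $b^2\ee^{-2x'} = \Psi(x',y') \leq Cb^{3/2}$, and $x \geq x' \to \infty$. From \eqref{curve} and \eqref{compare} with $\xi = x$,
\[
 |2x^2 + 2xy\cot y| = |y^2 + x^2 - b| \leq C\sqrt b.
\]
Thus $y \sim \sqrt b$ and $|\cot y| \leq C/x \to 0$. So, for large $b$, the number $\ee^{\ii\Im\lambda}$ is close to $\pm\ii$ for every root $\lambda$ with real part $v_0(-b)$. If two such roots satisfy $\ee^{\delta\lambda} = \ee^{\delta\lambda'}$, then $\ee^{\lambda-\lambda'}$ is a $p$-th root of unity close to $\pm1$. Since $p$ is odd, it equals $1$ for large $b$, and then $\lambda = \lambda'$. Hence the pairs with real part $v_0(-b)$ are not aliased for large $b$, and Proposition \ref{upper} applies.

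(iii) Let $y' \in I_k$ satisfy $|\cot y'| \leq 1/(3\sqrt{y'})$, and put $a := \kappa_k^{-1}(y')$, $x' := g_k(y')$. Suppose that another pair contains a root $x + \ii y$ with $x \geq x'$ and $y > 0$. Then $|y-y'| > \pi$, and \eqref{compare} with $\xi = x'$ together with \eqref{curve} gives
\[
 \pi y' < |y^2 - y'^2| \leq 2|y'^2 + x'^2 - b| \leq 4x'^2 + 4x'y'|\cot y'| \leq \Bigl(2 + \frac{\sqrt8}{3}\Bigr)y' < 3y',
\]
which is impossible. So the pair $k$ is the only one with real part $v_0(a)$.

There are infinitely many $k \in \NN$ for which some integer $j$ satisfies
\[
 \bigl|\bigl(2k - \tfrac12\bigr)\delta - j\bigr| < \frac3k.
\]
If $\delta = p/q$ with $p$ even and $q$ odd, take those $k$ for which $q$ divides $4k-1$. If $\delta$ is irrational, use \cite[Theorem 440]{HW}: for irrational $\vartheta$ and real $\gamma$ there are arbitrarily large $k \in \NN$ and integers $j$ with $|k\vartheta - j - \gamma| < 3/k$. For these $k$, the number $y' := \pi j/\delta$ is within $3\pi/(\delta k)$ of $(2k-\frac12)\pi$. For large $k$ it therefore lies in $I_k$ and satisfies $|\cot y'| \leq 1/(3\sqrt{y'})$. Thus (R) holds at $a_0 := \kappa_k^{-1}(y') < -b_k$. Since $\max(v_0/\nu, v_1^+) < v_0$, Proposition \ref{lower}, applied as in the preceding proof, shows that $a_0 \in E_\delta$.
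\proofend

\begin{thebibliography}{99}

\bibitem{BGY}
\textsc{Batenkov, D., Goldman, G.} and \textsc{Yomdin, Y.} (2021).
Super-resolution of near-colliding point sources.
\textit{Information and Inference} \textbf{10} 515--572.

\bibitem{BP1}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2015).
Asymptotic inference for a stochastic differential equation with uniformly distributed time delay.
\textit{Journal of Statistical Planning and Inference} \textbf{167} 182--192. Numbering as in arXiv:1504.04521.

\bibitem{BP2}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2017).
One-parameter statistical model for linear stochastic differential equation with time delay.
\textit{Statistics} \textbf{51} 510--531.

\bibitem{BP3}
\textsc{Benke, J. M.} and \textsc{Pap, G.} (2019).
Nearly unstable family of stochastic processes given by stochastic differential equations with time delay.
arXiv:1910.07816.

\bibitem{Do}
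\textsc{Donoho, D. L.} (1992).
Superresolution via sparsity constraints.
\textit{SIAM Journal on Mathematical Analysis} \textbf{23} 1309--1331.

\bibitem{GK}
\textsc{Gushchin, A. A.} and \textsc{K\"uchler, U.} (1999).
Asymptotic inference for a linear stochastic differential equation with time delay.
\textit{Bernoulli} \textbf{5} 1059--1098.

\bibitem{HS}
\textsc{Hansen, L. P.} and \textsc{Sargent, T. J.} (1983).
The dimensionality of the aliasing problem in models with rational spectral densities.
\textit{Econometrica} \textbf{51} 377--387.

\bibitem{HW}
\textsc{Hardy, G. H.} and \textsc{Wright, E. M.} (1979).
\textit{An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press.

\bibitem{HK}
\textsc{Heinrich, P.} and \textsc{Kahn, J.} (2018).
Strong identifiability and optimal minimax rates for finite mixture estimation.
\textit{Annals of Statistics} \textbf{46} 2844--2870.

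\bibitem{KS}
\textsc{K\"uchler, U.} and \textsc{S{\o}rensen, M.} (2013).
Statistical inference for discrete-time samples from affine stochastic delay differential equations.
\textit{Bernoulli} \textbf{19} 409--425.

\bibitem{LY}
\textsc{Le Cam, L.} and \textsc{Yang, G. L.} (2000).
\textit{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

\bibitem{Ph}
\textsc{Phillips, P. C. B.} (1973).
The problem of identification in finite parameter continuous time models.
\textit{Journal of Econometrics} \textbf{1} 351--362.

\bibitem{Re}
\textsc{Rei{\ss}, M.} (2002).
\textit{Nonparametric Estimation for Stochastic Delay Differential Equations}.
Ph.D. thesis, Humboldt-Universit\"at zu Berlin.

\end{thebibliography}

\end{document}
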